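# Quantitative Language Automata by Counting to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *quantitative language automaton* (QLA) aggregates weights along runs, run values over a word, and word values over a language. Henzinger, Kebis, Mazzocchi, and Saraç classified the complexity of evaluation, nonemptiness, and universality for QLAs. We give a simpler proof of their classification. Its main part concerns QLAs whose three aggregators are among Inf, Sup, LimInf, and LimSup. For these, one pumping lemma, applied first to runs and then to words, gives all upper bounds, and one reduction gives all lower bounds. This part uses neither alternating automata nor Büchi complementation, and assumes only the theorems of Ramsey and Savitch. We derive the entries for limit averages, discounted sums, and expectations by short arguments from earlier published results. As in the original, some of these last lower bounds concern only exact evaluation or strict thresholds.

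## 1. Introduction

A quantitative word automaton assigns a number to each execution of a system [CDH10]. A run aggregator $f$ turns the weights of a run into a value, and a word aggregator $g$ combines the values of the runs on a word. To measure whole systems, Henzinger, Kebis, Mazzocchi, and Saraç [HKMS] add a language aggregator $h$, which combines the values of all words that a system generates. Their main result is the complexity classification in Table 1.

We call Inf, Sup, LimInf, and LimSup the *standard* aggregators. The most demanding part of the classification arises when $g$ or $h$ is LimInf or LimSup. These aggregators see only the values taken by infinitely many runs, or by infinitely many words. An algorithm must therefore answer two nested infiniteness questions within polynomial space.

| $g$ | Evaluation | Nonemptiness | Universality |
|---|---|---|---|
| Sup | PTime if $h=g$, else PSpace-c. | PTime | PSpace-c. |
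| Inf | PTime if $h=g$, else PSpace-c. | PSpace-c. | PTime |
| LimInf, LimSup | PSpace-c. | PSpace-c. | PSpace-c. |

**(a)** Standard $f,g,h$ (Section 3).

| $f$ | Eval., $g=h$ | Eval., $h\ne g$, $g\ne\mathbb E$ | Eval., $h\ne g=\mathbb E$ | Nonempt., $g=$ Sup | Nonempt., $g=$ Inf | Nonempt., $g=\mathbb E$ |
|---|---|---|---|---|---|---|
| standard | PTime | PSpace-c. | undec. | PTime | PSpace-c. | undec. |
| limit average | PTime | undec.° | undec. | PTime | undec.\* | undec. |
| discounted sum | PTime | hard°† | undec. | PTime | hard† | undec. |

**(b)** $g,h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$ (Sections 3 and 4). Universality is dual to nonemptiness.

**Table 1.** The classification of [HKMS]. Unmarked nonemptiness and universality entries hold for both $>$ and $\ge$, with or without the finite-state restriction. The mark ° means exact evaluation, \* means unrestricted $>$-nonemptiness, and † means at least as hard as universality of nondeterministic discounted-sum automata. Theorem 4.4 gives the precise form of the marked entries.

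**Contribution and Overview.** We prove every entry of Table 1. For standard aggregators we also prove the PSpace bound for comparing two QLAs [HKMS, Theorem 7.17].

The original treatment of limit aggregators [HKMS, Section 7] has several stages. It builds a Büchi automaton whose accepting runs correspond bijectively to the runs of a given value, and an alternating automaton that detects infinitely many accepting runs. It then forms Boolean combinations of alternating parity automata, removes alternation, and searches the result for a pattern. Four separate reductions give the lower bounds.

We replace these stages with three observations.

1. To tell whether a word has zero, finitely many, or infinitely many runs of a given value, it suffices to count the paths over its factors up to two.
2. A language described by finitely many types is infinite exactly when two of its lassos split after a sufficiently long common prefix. Runs are words over the transitions, so this test serves at both levels.
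3. One transition system, with one run per tape cell of a Turing machine, gives every lower bound in Table 1(a).

Section 2 fixes the definitions and Section 3 carries out this plan. Section 4 completes Table 1(b). There, one continuity lemma replaces the separate propositions on discounted sums, and one construction handles probabilistic automata for all seven run aggregators. We do not revisit the other results of [HKMS] outside the table, such as those on expressiveness and on the finite-state variants of the starred entry.

**Related Work.** Analyzing infinite words through types of factors and Ramsey's theorem goes back to Büchi [Büc62]. Sistla, Vardi, and Wolper [SVW87] made this a polynomial-space method. Our typings are recognizing morphisms in the sense of [PP04], and truncated path counting is a familiar device in the study of ambiguity. Infiniteness of Büchi languages is studied in [Tao06], and ambiguity of Büchi automata in [LP18].

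Cardinality quantifiers preserve $\omega$-regularity [KL08], and Bárány, Kaiser, and Rubin [BKR08] prove results of this kind with semigroups. Wang and Wang [WW26] eliminate an infinity quantifier from a Büchi automaton with polynomial blow-up. Their construction could replace the alternating automata of [HKMS], but complementation would still be needed. We never construct an automaton for the words with infinitely many runs.

From [HKMS] we keep the partition by pairs of values in Theorem 3.4, the case split in Theorem 3.5, and the idea of forcing default values through finite ambiguity. Their conference version already reasoned about run multiplicities on lassos. Theorems 4.2–4.4 largely follow their arguments and import the same outside results. Checking a computation with parallel deterministic automata is due to Kozen [Koz77].

For probabilistic automata, squared differences of Post correspondence encodings appear in [CHT12]. Undecidability under discounting, including the question of periodic optima, is due to [MHC03]. Reading discounting as random stopping goes back to Shapley [Sha53]. Two discounted-sum cases with $g=\mathbb E$ were open in one version of [HKMS] and are settled in a later revision. Theorem 4.6 includes them.

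## 2. Definitional Framework

A *lasso* is an infinite word $uv^\omega$. The *size class* of a set records whether it is empty, finite and nonempty, or infinite. We order the three classes in this way.

**Word Automata.** A *weighted transition system* $\mathcal T$ has a finite alphabet $\Sigma$, a finite state set $Q$, an initial state $q_I$, and finitely many transitions $p\xrightarrow{a:x}q$ with rational weights $x$. We write $X$ for its set of weights. Each state has at least one transition on each letter, and these transitions carry positive rational probabilities that sum to 1. A *run* is an infinite path from $q_I$.

A *run aggregator* $f$ maps the weights $x_0x_1\cdots$ of a run to its value. It is one of the following:

- the infimum, supremum, limit inferior, or limit superior of the weights (the standard cases);
- the limit inferior or superior of the prefix averages (the *limit averages*);
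- the discounted sum $\mathsf{DSum}_\lambda=\sum_i\lambda^ix_i$, for a rational $0<\lambda<1$.

On a family of values, Inf and Sup take the infimum and supremum. LimInf and LimSup do the same over the values that infinitely many members take, and $\mathbb E$ takes the expectation.

A *quantitative word automaton* (QWA) $\mathcal A=(g,f,\mathcal T)$ maps $w\in\Sigma^\omega$ to the $g$-aggregate of the values of the runs on $w$. We write $\top_{\mathcal A}=\sup_w\mathcal A(w)$ and $\bot_{\mathcal A}=\inf_w\mathcal A(w)$.

**Language Automata.** A QLA $\mathbb A=(h,\mathcal A)$ maps a *generator* $G$ to the $h$-aggregate of $\mathcal A$ over $G$. A generator is a language if $h\ne\mathbb E$, and a probability measure on $\Sigma^\omega$ if $h=\mathbb E$. It is *finite-state* if it is given by a Büchi automaton or a finite Markov chain, respectively.

**Default Values.** An aggregator with no value to choose from returns a default.

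- For $h\in\{\mathsf{Sup},\mathsf{LimSup}\}$ the default is $\bot_{\mathcal A}$.
- For $g=\mathsf{LimSup}$ it is $\bot_{(\mathsf{Sup},f,\mathcal T)}$.
- The defaults of Inf and LimInf are symmetric.

The later revision of [HKMS] changes the default for $g=\mathsf{LimSup}$ to the infimum of $\bot_{(\mathsf{Sup},f,\mathcal T)}$ and all word values obtained without a default. Our proofs cover both conventions. If $f,g,h$ are standard, then all values and defaults lie in $X$.

**Problems.** Let $\triangleright\in\{>,\ge\}$ and $k\in\mathbb Q$. The automata are part of the input.

- *Evaluation* asks whether $\mathbb A(G)\ge k$ for a given finite-state $G$. *Exact evaluation* asks for $\mathbb A(G)$ in a form that can be compared with rationals and with other such values.
- *$\triangleright$-Nonemptiness* asks whether $\mathbb A(G)\triangleright k$ for some nonempty generator $G$. *$\triangleright$-Universality* asks this for all nonempty generators.
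- *$\triangleright$-Comparison* asks whether $\mathbb A(L)\triangleright\mathbb B(L)$ for all languages $L$.

The *finite-state restriction* of a problem quantifies over finite-state generators only.

**Duals.** Negating the weights and exchanging infima with suprema in all aggregators negates every value. This operation turns $\ge$-universality into the complement of $>$-nonemptiness, and $>$-universality into the complement of $\ge$-nonemptiness.

## 3. Language Automata with Standard Aggregators

All aggregators in this section are standard. We first show how to compute size classes, then derive the upper bounds, and finally give the reduction.

### 3.1. Counting Runs and Words

A *typing* of a function $F$ on $\Gamma^\omega$ is a map $t$ from $\Gamma^+$ to a finite set of *types* such that

- $t(uv)$ is determined by $t(u)$ and $t(v)$, and
- $F(u_0u_1\cdots)$ is determined by the sequence $t(u_0),t(u_1),\dots$

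For $s=t(u)$ and $e=t(v)$, we write $se=t(uv)$ and $F[s,e]=F(uv^\omega)$. A typing is *efficient* if types are strings of polynomial length, and the types of letters, the products $se$, and the values $F[s,e]$ are computable in polynomial time.

We identify languages with their characteristic functions. Pairing typings of $F$ and $F'$ gives a typing of $w\mapsto(F(w),F'(w))$, which is efficient if both are.

The next lemma is the only infiniteness test that we need.

**Lemma 3.1.** *Consider a language $L\subseteq\Gamma^\omega$ with a typing $t$ that has at most $N$ types. Let $\pi\colon\Gamma\to\Sigma$ be a map, extended to words letter by letter.*

1. *$L$ is $\omega$-regular, and every finite prefix of a word in $L$ is a prefix of a lasso in $L$.*
2. *$\pi(L)$ is infinite iff $L$ contains two lassos whose images are distinct but share their first $N^2+1$ letters.*
3. *If $t$ is efficient, the size class of $\pi(L)$ is computable in polynomial space. If moreover $N$ is polynomial, it is computable in polynomial time.*

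*Proof.* (1) Let $w\in L$, and color each pair of positions by the type of the factor between them. Ramsey's theorem gives a factorization $w=uv_1v_2\cdots$ in which all $v_i$ have the same type $e$ and $u$ is as long as we wish. Put $s=t(u)$. The set $t^{-1}(s)\,(t^{-1}(e))^\omega$ contains both $w$ and $uv_1^\omega$, and it is contained in $L$. There are finitely many sets of this form. Each is $\omega$-regular, because a finite automaton computes $t$.

(2) If $\pi(L)$ is infinite, two of its words share their first $N^2+1$ letters. Choose preimages in $L$. By (1), we can replace them with lassos in $L$ while keeping prefixes on which the images already differ.

Conversely, take two such lassos. For each length $1,\dots,N^2+1$, consider the pair of types of their prefixes of that length. Two of these pairs coincide. Hence the lassos factor as $uvz$ and $u'v'z'$, with $u$ and $v$ nonempty, such that
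$$t(uv)=t(u),\quad t(u'v')=t(u'),\quad \pi(u)=\pi(u'),\quad \pi(v)=\pi(v'),\quad \pi(z)\ne\pi(z').$$
For every $i$, the words $uv^iz$ and $u'v'^iz'$ lie in $L$. Their images are distinct and share their first $i$ letters. A finite set cannot contain such a pair for every $i$.

(3) By (1), $L$ is nonempty iff $L[t(u),t(v)]$ holds for some $u$ and $v$. Guess these words letter by letter, storing only their types.

For infiniteness, write the lassos of (2) as $uv^\omega$ and $u'v'^\omega$, where $|u|=|u'|$ is large enough that $\pi(u)\ne\pi(u')$. Guess $u$ and $u'$ in parallel, checking that their images agree on $N^2+1$ letters and differ later. Then guess $v$ and $v'$, and test both pairs of types.

This search stores four types, a counter up to $N^2+1$, and a constant number of bits. Since we may take $N$ at most exponential, Savitch's theorem gives polynomial space. If $N$ is polynomial, the search is reachability in a graph of polynomial size. ∎

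We first apply the lemma to paths. Let $\diamond$ be $\min$ if $f\in\{\mathsf{Inf},\mathsf{LimInf}\}$ and $\max$ otherwise. The *weight* of a finite path is the $\diamond$ of its edge weights. If an infinite path is cut into nonempty finite pieces of weights $y_0,y_1,\dots$, then its value is $f(y_0y_1\cdots)$.

**Lemma 3.2.** *Consider a finite weighted multigraph with initial vertex $\iota$, and a standard $f$. Let $R_x$ be the set of infinite paths from $\iota$ of value $x$, viewed as a language over the edges. Then $R_x$ has an efficient typing with polynomially many types.*

*Proof.* Give an edge sequence the type $(p,y,q)$ if it is a path from $p$ to $q$ of weight $y$. Give all other sequences one extra type. The types of the pieces determine whether a concatenation is a path, and also its endpoints and its weight or value. Finally, $R_x[s,e]$ holds iff $s=(\iota,y,q)$ and $e=(q,z,q)$ for some $q,y,z$ with $f(yz^\omega)=x$. ∎

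We now pass from paths to words. The type of a finite word counts, up to two, its paths of each type.

**Lemma 3.3.** *Consider a QWA $\mathcal A=(g,f,\mathcal T)$ with standard $f$ and $g$. Its default is computable in polynomial space. Given the default, $\mathcal A$ has an efficient typing.*

*Proof.* Let $\Phi(w)$ list, for each $x\in X$, the size class of the set of runs of value $x$ on $w$. For $u\in\Sigma^+$, let $t(u)$ be the table on $Q\times X\times Q$ given by
$$t(u)(p,y,q)=\min\{2,\ \text{number of paths from $p$ to $q$ on $u$ of weight $y$}\}.$$
We claim that $t$ is an efficient typing of $\Phi$. Products are computed by
$$(se)(p,y,r)=\min\Bigl\{2,\ \sum_{q\in Q}\ \sum_{y'\diamond y''=y}s(p,y',q)\,e(q,y'',r)\Bigr\}.$$

Let $w=u_0u_1\cdots$. Cutting a run on $w$ at the factor boundaries gives its *outline*, the sequence of path types $(q_i,y_i,q_{i+1})$ with $q_0=q_I$. The outline determines the value of the run.

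The runs with a fixed outline form a Cartesian product of finite sets, because the pieces can be chosen independently. Put $n_i=t(u_i)(q_i,y_i,q_{i+1})$. The product is empty iff some $n_i$ is 0. Otherwise, it is infinite iff $n_i=2$ for infinitely many $i$.

The runs of value $x$ are the disjoint union of these products over all outlines of value $x$. The size class of a disjoint union is determined by the size classes of its members. Hence the tables $t(u_i)$ determine $\Phi(w)$.

To compute $\Phi[s,e]$, form a multigraph on $Q$ together with a new initial vertex $\iota$. It has $s(q_I,y,q)$ edges of weight $y$ from $\iota$ to $q$, and $e(p,y,q)$ edges of weight $y$ from $p$ to $q$. Its infinite paths from $\iota$ have the same outlines and the same numbers $n_i$ as the runs on a word with factor types $s,e,e,\dots$ So $\Phi[s,e]$ lists the size classes of its sets $R_x$. Lemmas 3.2 and 3.1(3), with $\pi$ the identity, compute these in polynomial time. This proves the claim.

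The value $\mathcal A(w)$ is read off $\Phi(w)$ and the default, so it remains to compute the default. By duality, let $g=\mathsf{LimSup}$. The default is the least $x$ that is the largest run value on some word. Under the revised convention, $x$ also qualifies if it is the largest value taken by infinitely many runs on some word. Both conditions on the word depend only on $\Phi$, so Lemma 3.1(3) decides them for each $x$ in polynomial space. ∎

### 3.2. Upper Bounds

A standard language aggregator needs to know only the size class of the set of words of each value. All polynomial-space bounds therefore follow together.

**Theorem 3.4.** *For QLAs with standard aggregators, evaluation, $\triangleright$-nonemptiness, $\triangleright$-universality, and $\triangleright$-comparison are in PSpace. The finite-state restriction does not change the answer to the last three problems.*

*Proof.* Let $\mathbb A$ and $\mathbb B$ have underlying QWAs $\mathcal A$ and $\mathcal B$. Partition $\Sigma^\omega$ into the polynomially many cells
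$$K_{x,y}=\{w\mid \mathcal A(w)=x\text{ and }\mathcal B(w)=y\}.$$
Pair the two typings from Lemma 3.3. By Lemma 3.1, each cell is $\omega$-regular and its size class is computable in polynomial space. This also gives the top and bottom values of $\mathcal A$ and $\mathcal B$, which are the language-level defaults.

For any language $L$, the values $\mathbb A(L)$ and $\mathbb B(L)$ can now be read off the size classes of the sets $L\cap K_{x,y}$. None of these classes exceeds that of its cell. Conversely, every assignment of classes within these bounds is realized by an $\omega$-regular language: take nothing, one lasso, or everything from each cell.

Enumerating these assignments decides comparison in polynomial space, and shows that $\omega$-regular languages suffice. The same enumeration, without the all-empty assignment, decides nonemptiness and universality.

For evaluation, complete the input Büchi automaton with a rejecting sink. Give weight 1 to transitions into accepting states and weight 0 to all others. Let $\mathcal B$ be the resulting QWA with word aggregator Sup and run aggregator LimSup. The input language is $\bigcup_xK_{x,1}$, so the size classes of these cells give its value. ∎

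When $g=\mathsf{Sup}$, some questions concern only the existence of runs. The path typing then suffices.

**Theorem 3.5.** *Consider a QLA $\mathbb A=(h,\mathcal A)$ with $\mathcal A=(\mathsf{Sup},f,\mathcal T)$ and standard $f,h$. Its $\triangleright$-nonemptiness is in PTime. If $h=\mathsf{Sup}$, so is its exact evaluation.*

*Proof.* Let $\pi$ map each transition of $\mathcal T$ to its letter. Then $E_x=\pi(R_x)$ is the set of words that have a run of value $x$. Lemmas 3.2 and 3.1(3) give its size class in polynomial time. It suffices to find the largest value of $\mathbb A$ on a nonempty language.

No value of $\mathbb A$ exceeds $\top_{\mathcal A}=\max\{x\mid E_x\ne\emptyset\}$. If $h\ne\mathsf{LimSup}$ or $|\Sigma|=1$, the singleton of an optimal word attains this bound, either directly or through the default.

If $h=\mathsf{LimSup}$ and $|\Sigma|\ge2$, the maximum is $\mathbb A(\Sigma^\omega)$, the largest value taken by infinitely many words. Since $\{w\mid\mathcal A(w)\ge x\}=\bigcup_{y\ge x}E_y$, this is the largest $x$ with $E_x$ infinite.

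For evaluation with $h=\mathsf{Sup}$, we need the largest value of an accepting path in the product of $\mathcal T$ with the Büchi automaton. Apply Lemma 3.2 to the product twice, once for the weights and once for acceptance. Pair the two typings and test emptiness for each $x$. ∎

### 3.3. Lower Bounds

In the reduction, a word lists the symbols that a Turing machine supposedly scans. Each run remembers one tape cell and checks the claims about that cell.

**Theorem 3.6.** *Fix standard aggregators $f,g,h$. Evaluation is PSpace-hard unless $g=h\in\{\mathsf{Inf},\mathsf{Sup}\}$. Moreover, $\triangleright$-nonemptiness is PSpace-hard unless $g=\mathsf{Sup}$, and $\triangleright$-universality is PSpace-hard unless $g=\mathsf{Inf}$.*

*Proof.* Fix a deterministic one-tape machine $M$ that always halts and decides a PSpace-complete language in polynomial space. Let $\Sigma$ be its tape alphabet, with $|\Sigma|\ge2$. Given an input, let $n$ be the space bound, so that $M$ uses only cells $1,\dots,n$. Let $c=1$ if $M$ accepts and $c=0$ otherwise.

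The system $\mathcal T$ has an initial state, two sinks $0$ and $1$, and states $(j,q,i,b)$. Such a state records a control state $q$, a head position $i$, and the content $b$ of cell $j$. On every letter, the initial state moves to the $n$ states that describe the initial configuration, one for each $j$. On a letter $a$, the state $(j,q,i,b)$ follows the first applicable rule.

1. If $q$ is accepting, go to sink 1. If $q$ is rejecting, go to sink 0.
2. If $i=j$ and $a\ne b$, go to sink 1.
3. Execute the instruction of $M$ for $(q,a)$: update $q$ and $i$, and update $b$ if the head was on cell $j$. A head that would leave the $n$ cells stays in place.

Transitions into a sink, including its loops, have the name of that sink as their weight. All other transitions have weight 1 if $f=\mathsf{Inf}$, and weight 0 otherwise. Thus a run that reaches a sink has that sink as its value. The system is built in polynomial time, and every word has exactly $n$ runs.

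Let $\sigma$ be the sequence of symbols that $M$ scans before halting, and let $C=\Sigma\,\sigma\,\Sigma^\omega$. On a word in $C$, all runs simulate $M$ correctly and reach sink $c$. On any other word, consider the first letter that deviates from $\sigma$. The run in charge of the cell scanned at that moment moves to sink 1. Therefore
$$(\mathsf{Sup},f,\mathcal T)\text{ has value $c$ on the infinite set $C$, and value 1 elsewhere.}\tag{1}$$

If $g=\mathsf{LimSup}$, every word receives the default, which is $c$ under either convention. So the QLA is constantly $c$, and all three problems are hard.

Let $g=\mathsf{Sup}$. If $h\in\{\mathsf{Inf},\mathsf{LimInf}\}$, the language $\Sigma^\omega$ has value $c$. If $h=\mathsf{LimSup}$, every singleton has the default value $c$. So evaluation is hard in these cases. For every $h$, the least value of a nonempty language is $c$, attained by $C$. So universality is hard.

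Both comparisons are covered, since "$\ge1$" and "$>0$" agree on these values. The cases $g\in\{\mathsf{Inf},\mathsf{LimInf}\}$ follow by duality, because PSpace is closed under complement. ∎

Theorems 3.4–3.6 and duality give Table 1(a).

## 4. Language Automata with Averages, Discounting, and Expectations

In this section $g,h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, and $f$ is any of the seven run aggregators. We first reduce nonemptiness to a question about words.

We give $\Sigma^\omega$ the product topology, in which it is compact and the lassos are dense. Every discounted-sum QWA is continuous. Indeed, cutting all runs after $n$ steps gives a function of the first $n$ letters, and these functions converge uniformly.

**Lemma 4.1.** *Consider a QLA $\mathbb A=(h,\mathcal A)$ with $h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, and a threshold $k$.*

1. *$\mathbb A$ is $>$-nonempty iff $\top_{\mathcal A}>k$. If a lasso attains $\top_{\mathcal A}$, then unrestricted and finite-state $\triangleright$-nonemptiness are both equivalent to $\top_{\mathcal A}\triangleright k$.*
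2. *If $\mathcal A$ is continuous, then $\mathbb A$ is $\triangleright$-nonempty iff $\mathcal A(w)\triangleright k$ for some word $w$. The same holds under the finite-state restriction, except that $w$ must be a lasso when $h\ne\mathsf{Sup}$ and $\triangleright$ is $\ge$.*

*Proof.* Every generator has value at most $\top_{\mathcal A}$. The generator concentrated on $w$ has value $\mathcal A(w)$, and it is finite-state if $w$ is a lasso. This proves (1). It also proves the unrestricted part of (2), because a continuous $\mathcal A$ attains its supremum.

Under the finite-state restriction, density of lassos settles the strict case, and the generator $\Sigma^\omega$ settles $h=\mathsf{Sup}$. For the remaining cases, suppose that all lassos have value below $k$. Every nonempty $\omega$-regular language contains a lasso, which settles $h=\mathsf{Inf}$.

For $h=\mathbb E$, density gives $\mathcal A\le k$ everywhere. Following a finite Markov chain into a cycle yields a lasso all of whose prefixes have positive probability. By continuity, $\mathcal A<k$ with positive probability, so the expectation is below $k$. ∎

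**Polynomial-Time Cases.** When $g=h$, the two aggregations merge into one aggregation over the paths of a product.

**Theorem 4.2.** *Let $g,h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$. If $g=h$, exact evaluation is in PTime. If $g=\mathsf{Sup}$, unrestricted and finite-state $\triangleright$-nonemptiness are in PTime.*

*Proof.* Let $g=h=\mathsf{Sup}$; the case of Inf is dual. As in [HKMS], the input language is nonempty, an assumption that also applies to evaluation in Theorem 3.5. That theorem covers standard $f$. Otherwise, form the product of $\mathcal T$ with the Büchi automaton, and keep only the vertices that lie on accepting paths. We need the supremum of $f$ over the accepting paths.

For limit averages, this is the largest mean of a cycle in a strongly connected component with an accepting vertex. It is computable in polynomial time [Kar78]. No accepting path does better, since its prefixes decompose into such cycles and a bounded remainder. To attain the value, traverse the best cycle $i$ times in round $i$, and end each round with a fixed detour through an accepting vertex.

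For discounted sums, every finite path extends to an accepting one. By continuity, we may therefore maximize over all infinite paths. The optimal values form the least solution of the linear constraints $v(p)\ge x+\lambda v(q)$, one for each edge of weight $x$ from $p$ to $q$. Choosing one tight edge at each vertex gives an optimal path [Put94].

For $g=h=\mathbb E$, the product is a finite Markov chain with weighted edges. Expected discounted sums solve a linear system. For Inf and Sup, the distribution of the value is given by the probabilities of ever crossing each threshold. For the other four aggregators, the value is almost surely constant on entering a bottom component: it is the least, greatest, or stationary mean weight there. All these quantities are obtained from linear systems.

Finally, let $g=\mathsf{Sup}$. Evaluating $(\mathsf{Sup},\mathcal A)$ on $\Sigma^\omega$ gives $\top_{\mathcal A}$. A lasso attains this value, by Lemma 3.1(1), the best cycle, or the tight edges, respectively. Now apply Lemma 4.1(1). ∎

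**Expectations of Standard QWAs.** We use the following result [KW21, Corollary 43]: a polynomial-space transducer computes the probability that a finite Markov chain produces a word accepted by a given Büchi automaton.

**Theorem 4.3.** *Let $f$ be standard, $g\in\{\mathsf{Inf},\mathsf{Sup}\}$, and $h=\mathbb E$. Evaluation is PSpace-complete. If $g=\mathsf{Inf}$, so are unrestricted and finite-state $\triangleright$-nonemptiness.*

*Proof.* A lasso attains $\top_{\mathcal A}$ by Lemmas 3.3 and 3.1(1). By Lemma 4.1(1), nonemptiness thus has the same answer as for $h=\mathsf{Sup}$, and Section 3 applies.

To compute the value of a Markov measure $\mu$, assume by duality that $g=\mathsf{Sup}$. If the weights are $x_1<\dots<x_m$, the value is
$$x_1+\sum_{i=2}^m(x_i-x_{i-1})\,\mu(\mathcal A\ge x_i).$$
The event $\mathcal A\ge x_i$ says that some run has weight at least $x_i$ always, at least once, eventually always, or infinitely often, according to $f$. It therefore has a Büchi automaton of linear size, and the cited result applies. The probabilities have at most exponential length. Arithmetic on them takes space polylogarithmic in that length, so the comparison with $k$ is in PSpace.

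For hardness with $g=\mathsf{Sup}$, the automaton in (1) has expectation at least 1 under the uniform measure iff $c=1$.

For $g=\mathsf{Inf}$, duality requires hardness of the opposite inequality. Modify the reduction so that $M$ idles forever instead of accepting, and rejecting control states lead to sink 1. Add a letter \# that leads from all other states $(j,q,i,b)$ to sink 0. Almost every word has the form $au\#w$, with $a$ a letter and $u\in\Sigma^*$. Its value is 0 iff $u$ lists the first $|u|$ scanned symbols and $M$ has not rejected after $|u|$ steps; otherwise its value is 1. If $M$ accepts, value 0 has probability $\sum_{r\ge0}(|\Sigma|+1)^{-r-1}=1/|\Sigma|$. If $M$ rejects, the sum is cut short. So the expectation is at most $1-1/|\Sigma|$ iff $M$ accepts. ∎

**Inherited Lower Bounds.** The limit-average entries rest on two published results, as they do in [HKMS].

- For limit-average QWAs with $g=\mathsf{Inf}$, it is undecidable whether $\top_{\mathcal A}>k$ [DDG+10, Theorem 4].
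- For limit-average QWAs with $g\in\{\mathsf{Inf},\mathsf{Sup}\}$, the expected value under a finite Markov chain is uncomputable [MO20, Theorem 7]. We use this in the form in which [HKMS] quotes it.

**Theorem 4.4.** *Let $g\in\{\mathsf{Inf},\mathsf{Sup}\}$ and $h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$.*

1. *For limit averages, exact evaluation is undecidable if $h\ne g$. Unrestricted $>$-nonemptiness is undecidable if $g=\mathsf{Inf}$.*
2. *Let $\mathcal P=(\mathsf{Sup},\mathsf{DSum},\mathcal T)$. Whether $\mathcal P(w)\ge k$ for all $w$ reduces to exact evaluation of discounted-sum QLAs with $h\ne g$. Whether $\mathcal P(w)\triangleright k$ for all $w$ reduces to their nonemptiness with $g=\mathsf{Inf}$ and the other comparison. This also holds under the finite-state restriction, with $w$ ranging over lassos when $h\ne\mathsf{Sup}$ and $\triangleright$ is $>$.*

*For $h\ne\mathbb E$, the evaluation bounds already hold for one threshold test, namely $\ge k$ if $h=\mathsf{Inf}$ and $>k$ if $h=\mathsf{Sup}$.*

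*Proof.* On $\Sigma^\omega$, the aggregators $h=\mathsf{Sup}$ and $h=\mathsf{Inf}$ return the top and bottom values. With duality, this gives the evaluation claims for $h\ne\mathbb E$. The nonemptiness claims follow from Lemma 4.1 and duality.

For $h=\mathbb E$, item (1) is the second cited result. For item (2), add to $\mathcal P$ a branch with weights $k,0,0,\dots$ to obtain $\mathcal P'=\max(\mathcal P,k)$. The function $\mathcal P'-\mathcal P$ is continuous and nonnegative. Hence the two expectations under the uniform measure agree iff $\mathcal P\ge k$ everywhere. ∎

**QLAs with Probabilistic QWAs.** We reduce from two classical undecidable problems.

- Does a probabilistic finite automaton accept some word with probability greater than a given rational $k$ [Paz71]?
- Given nonerasing morphisms $\varphi,\psi\colon\Sigma^*\to\{1,2\}^*$, is $\varphi(w)=\psi(w)$ for some infinite word $w$ [Ruo85]?

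We treat discounted sums first and then transfer the result by random stopping.

**Lemma 4.5.** *Let $f$ be standard, a limit average, or $\mathsf{DSum}_{1/2}$. The following questions are undecidable for $\mathcal A=(\mathbb E,f,\mathcal T)$, even when $\mathcal A$ is continuous: (a) is $\mathcal A(w)>0$ for some word; (b) is $\mathcal A(w)\ge0$ for some word; (c) is $\mathcal A(w)\ge0$ for some lasso?*

*Proof.* Let $\mathcal D$ be the class of functions computed with $g=\mathbb E$ and $f=\mathsf{DSum}_{1/2}$. It is effectively closed under rational linear combinations: scale the weights, and choose among the automata at random in the first step.

The class also contains any bounded functions $F_1,\dots,F_m$ that satisfy equations
$$F_i(aw)=r_{i,a}+\sum_jc_{i,a,j}F_j(w),\qquad c_{i,a,j}\ge0,\quad\sum_jc_{i,a,j}\le\tfrac12,\tag{2}$$
with rational coefficients. Indeed, let state $i$ read $a$ with weight $r_{i,a}$ and move to $j$ with probability $2c_{i,a,j}$. Send the remaining probability to a sink whose loops have weight 0. The state values satisfy (2), which has only one bounded solution because it is a contraction.

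(a) Let $P_q(u)$ be the probability that a probabilistic finite automaton accepts $u$ from state $q$, and let \# be a new letter. Put $F_q(u\#w)=2^{-|u|}(P_q(u)-k)$ for $u$ without \#, and put $F_q=0$ on words without \#. On an old letter, these functions satisfy (2) with half the transition probabilities as coefficients. On \#, they satisfy it with a constant. For the initial state we obtain $F\in\mathcal D$ that is positive somewhere iff some word is accepted with probability greater than $k$.

(b) Let $\alpha(w)$ and $\beta(w)$ be the reals with decimal expansions $0.\varphi(w)$ and $0.\psi(w)$. Then
$$\alpha(aw)=0.\varphi(a)+10^{-|\varphi(a)|}\,\alpha(w),$$
and likewise for $\beta$. Multiplying out shows that $\alpha,\beta,\alpha^2,\alpha\beta,\beta^2$ satisfy (2): each equation has at most three nonzero coefficients, each at most $1/10$. Hence $D=-(\alpha-\beta)^2$ lies in $\mathcal D$. Since only the digits 1 and 2 occur, $D(w)\ge0$ iff $\varphi(w)=\psi(w)$.

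(c) Let $D_0$ be the function $D$ for $\varphi(1)=12$, $\varphi(2)=21$, and $\psi$ the identity. It vanishes exactly on the two Thue–Morse words, which are not lassos. Over the product alphabet, consider $F(w)+D_0(z)$, with $F$ as in (a). If $F$ is positive somewhere, then so is the sum, and by continuity the sum is positive on a lasso. Otherwise, the sum is negative on every lasso.

It remains to compute each function of $\mathcal D$ with the other six run aggregators. Split each transition of weight $x$ into two, each with half its probability. One leads to a sink, and has weight $2x$, as do the loops of that sink. The other keeps its target. It gets the largest sink weight if $f=\mathsf{Inf}$, and the smallest sink weight otherwise.

A run enters a sink at step $i\ge0$ with probability $2^{-i-1}$. Its value is then $2x_i$, where $x_i$ is the original weight at that step. So the expected value is $\sum_i2^{-i}\,\mathbb E[x_i]$, as before. ∎

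**Theorem 4.6.** *Let $g=\mathbb E$ and $h\in\{\mathsf{Inf},\mathsf{Sup},\mathbb E\}$, and let $f$ be standard, a limit average, or $\mathsf{DSum}_{1/2}$. Unrestricted and finite-state $\triangleright$-nonemptiness are undecidable. If $h\ne\mathbb E$, so is evaluation.*

*Proof.* By Lemma 4.1(2), each variant of nonemptiness for a continuous $\mathcal A$ and threshold 0 is one of the questions in Lemma 4.5. Moreover, $(\mathsf{Sup},\mathcal A)(\Sigma^\omega)\ge0$ iff the answer to (b) is yes. The dual QLA has value at least 0 on $\Sigma^\omega$ iff the answer to (a) is no. ∎

Together with Section 3, Theorems 4.2–4.4 and 4.6 give Table 1(b).

## 5. Conclusion

With standard aggregators, infinitely many runs and infinitely many words are detected by the same pumping argument, and counting paths up to two connects the two levels. This gives the upper bounds without complementation or alternation, and a single reduction matches them. The arguments do not settle the cases that remain open in [HKMS]. These include $\ge$-nonemptiness for limit averages with $g=\mathsf{Inf}$, and the decidability of the entries tied to discounted-sum universality.
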